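# Game-Independent Last-Iterate Rates for Regret Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai et al. (2025) proved that Extragradient Regret Matching⁺ (ExRM⁺) and Smooth Predictive Regret Matching⁺ (SPRM⁺) converge in the last iterate in zero-sum matrix games, and asked for a rate. We give rates that involve no condition number, without restarts and for all the step sizes they allow. In every smooth monotone game on simplices, both algorithms converge to a single Nash equilibrium, and the gap at every time $T$ is at most $21n/(\eta T^{\alpha})$. Here $n$ is the number of players, $\eta$ is the step size, and $\alpha>0$ depends only on the size of the game. In symmetric self-play we obtain the tight exponent $1/2$ in every dimension. Through symmetrization, this exponent is available for solving any matrix game.

## 1 Introduction

Self-play with Regret Matching⁺ (RM⁺; Tammelin, 2014) is a standard way to solve large zero-sum games. Its classical guarantee concerns the average strategy. A learner that deploys its current strategy needs a *last-iterate* guarantee instead.

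Last-iterate rates come in two kinds. Linear rates involve a condition number, which can be arbitrarily bad even among games of one size. *Uniform* rates depend only on the size of the game and the scale of its payoffs. Extragradient (EG) and optimistic gradient have the uniform rate $O(1/\sqrt T)$ (Cai et al., 2022). Optimistic multiplicative weights has no uniform rate, even in $2\times2$ games (Cai et al., 2024), although its *best* iterate has a dimension-dependent polynomial one (arXiv:2612.26146).

Less is known for regret matching. Farina et al. (2023) introduced ExRM⁺ and SPRM⁺. For matrix games, Cai et al. (2025) proved asymptotic convergence of their iterates, an $O(1/\sqrt T)$ best-iterate rate, and a game-dependent linear rate with restarts. Meng et al. (2025) proved asymptotic convergence of smooth RM⁺ variants under a weak Minty condition.

For the scale-invariant variants of Zhang et al. (2025), Sullins and Kash (2026) and Nguyen et al. (2026) proved best-iterate rates and asymptotic convergence. Li and Huang (2026a,b) proved local, game-dependent linear rates under regularity assumptions. To our knowledge, none of these works gives a uniform last-iterate rate.

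Our **main results** are the following.

1. **A uniform polynomial rate.** In every smooth monotone game, the iterates of ExRM⁺ and SPRM⁺ converge (Theorem 1). With $n$ players and at most $m$ actions each, the gap at time $T$ is at most $21n/(\eta T^\alpha)$, where $\alpha=(nm)^{-O(n^2m^2)}$ (Theorem 2). This strengthens the convergence theorems of Cai et al. (2025) in both scope and conclusion. The exponent is very small, and we do not claim that it is sharp.

   **Technical contribution.** We record the last times at which the dynamics met a sequence of rapidly shrinking accuracy thresholds. The distances between these iterates obey an ordering constraint. We show that a long sequence of separated points cannot obey it in fixed dimension.

2. **The tight rate in symmetric games.** In symmetric monotone games with a common initial strategy, the gap is $O(n\sqrt m/(\eta\sqrt T))$ (Theorem 3). The dependence on $\eta$ and $T$ cannot be improved (Proposition 1). The key fact is that the non-monotone regret operator becomes monotone after a scalar rescaling. Running either algorithm on a symmetrization then solves *every* matrix game at the uniform last-iterate rate $O(1/\sqrt T)$ (Corollary 1).

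## 2 Preliminaries on Regret Matching⁺

**Notation.** There are $n\ge2$ players, and player $i$ has $d_i\ge2$ actions. Put $d=\sum_i d_i$, $m=\max_i d_i$ and $N=nm$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $O(\cdot)$ hides only absolute constants. Let $\Delta^k$ be the probability simplex, and let
$$\Delta^k_\ge=\{z\in\mathbb R^k_+:\langle\mathbf 1,z\rangle\ge1\},\qquad \mathcal Z=\prod_i\Delta^{d_i},\qquad \mathcal Z_\ge=\prod_i\Delta_\ge^{d_i}.$$
For $z\in\mathcal Z_\ge$, write $R_i(z)=\langle\mathbf 1,z_i\rangle\ge 1$ and $g(z)=(z_i/R_i(z))_i\in\mathcal Z$. The Euclidean projection onto $\mathcal Z_\ge$ is $\Pi$.

**Games.** A *smooth monotone game* has loss gradients $G=(G_i)_i$ that are Lipschitz on $\mathcal Z$ and satisfy $\langle G(x)-G(x'),x-x'\rangle\ge0$. We measure accuracy by
$$\operatorname{Gap}(x)=\max_{x'\in\mathcal Z}\langle G(x),x-x'\rangle .$$
Nash equilibria exist and are exactly the zeros of the gap. The matrix game $\min_x\max_y x^\top Ay$ has $G(x,y)=(Ay,-A^\top x)$, and its gap is the duality gap.

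The *regret operator* on $\mathcal Z_\ge$ is
$$F_i(z)=G_i(x)-\langle G_i(x),x_i\rangle\mathbf 1,\qquad x=g(z).$$
Fix $L>0$ such that $F$ is $(L/\sqrt m)$-Lipschitz on $\mathcal Z$. For matrix games we take $L=2m\|A\|$, which is justified in Appendix B.

**ExRM⁺ and SPRM⁺.** Both algorithms start from any $u^0=h^0\in\mathcal Z$ and iterate
$$v^t=\Pi\big(u^t-\eta F(h^t)\big),\qquad u^{t+1}=\Pi\big(u^t-\eta F(v^t)\big),\qquad 
h^{t+1}=\begin{cases}u^{t+1}&\text{(ExRM}^+),\\ v^t&\text{(SPRM}^+).\end{cases}$$
We call $\eta>0$ *admissible* if $\eta^2L^2\le2/3$ for ExRM⁺, or $\eta^2L^2\le1/12$ for SPRM⁺. **We assume throughout that $\eta$ is admissible.** In matrix games this covers the respective ranges $\eta<1/L_F$ and $\eta\le1/(8L_F)$ of Cai et al. (2025), where $L_F=\sqrt6\,m\|A\|$.

Define the *residual* $r_t\ge0$ by
$$r_t^2=\|v^t-u^t\|^2+\|h^t-u^t\|^2.$$
The following elementary facts are proved in Appendix B.

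**Lemma 1.** *Let $z,z'\in\mathcal Z_\ge$ and $c\in\mathcal Z$.*

1. $\|F(z)-F(z')\|^2\le L^2\sum_i\|z_i-z_i'\|^2/R_i(z)^2$.
2. *$\langle F_i(z),z_i\rangle=0$ for every $i$, and $\langle F(z),c\rangle\le\operatorname{Gap}(c)$.*
3. *Both $\operatorname{Gap}(g(u^t))$ and $\operatorname{Gap}(g(v^t))$ are at most $3\sqrt n\,r_t/\eta$.*

## 3 Convergence Properties of ExRM⁺ and SPRM⁺

We treat the two algorithms together. Section 3.1 proves a descent inequality and deduces convergence. Section 3.2 proves a geometric lemma, and Section 3.3 combines the two.

### 3.1 Convergence of the Iterates

Cai et al. (2025) compare the iterates with multiples $ax^\star$ of an equilibrium, in which all players have the same mass $a$. We need to compare the trajectory with its own earlier points, where the masses differ. We therefore weight each player by the inverse of its mass. A related potential appears in Nguyen et al. (2026) and Li and Huang (2026a).

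For $p\in\mathcal Z_\ge$, let $\langle z,z'\rangle_p=\sum_i\langle z_i,z_i'\rangle/R_i(p)$, with norm $\|\cdot\|_p$. Define
$$P_t(p)=\|u^t-p\|_p^2+\tfrac12\|u^t-h^t\|_p^2 .$$

**Lemma 2 (Weighted Descent).** *For every Nash equilibrium $x^\star$,*
$$P_{t+1}(x^\star)\le P_t(x^\star)-r_t^2/6.\tag{1}$$
*For every $p\in\mathcal Z_\ge$ with $\max_iR_i(p)\le N$,*
$$P_{t+1}(p)\le e^{mr_t^2}P_t(p)-\frac{r_t^2}{12N}+2\eta\operatorname{Gap}(g(p)).\tag{2}$$

*Proof.* Drop the index $t$ and write $u^+=u^{t+1}$. The projections act blockwise, so
$$\langle u_i-\eta F_i(v)-u_i^+,\,p_i-u_i^+\rangle\le0,\qquad \langle u_i-\eta F_i(h)-v_i,\,u_i^+-v_i\rangle\le0 .$$
Adding and expanding gives
$$\begin{aligned}\|u_i^+-p_i\|^2\le{}&\|u_i-p_i\|^2-\|u_i-v_i\|^2-\|u_i^+-v_i\|^2\\&+2\eta\langle F_i(h)-F_i(v),u_i^+-v_i\rangle+2\eta\langle F_i(v),p_i-v_i\rangle .\end{aligned}$$
Put $a_i=R_i(p)$, $b_i=R_i(u)$ and $w_i=\|v_i-u_i\|^2+\|h_i-u_i\|^2$, so that $\sum_iw_i=r_t^2$.

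Divide the inequality by $a_i$ and sum over $i$. By Lemma 1(2), the last terms sum to $2\eta\langle F(v),g(p)\rangle\le2\eta\operatorname{Gap}(g(p))$. Since $a_i\ge1$, the cross terms sum to at most
$$X=2\eta\|F(h)-F(v)\|\,\|u^+-v\|_p.$$
We bound $X$ by Young's inequality and Lemma 1(1) with $z=u$.

- For ExRM⁺, $h=u$, so $X\le\|u^+-v\|_p^2+\eta^2L^2\sum_iw_i/b_i^2$.
- For SPRM⁺, $\|F(h)-F(v)\|^2\le2L^2\sum_iw_i/b_i^2$, so $X\le\frac12\|u^+-v\|_p^2+4\eta^2L^2\sum_iw_i/b_i^2$.

With $\mu=1$ for ExRM⁺ and $\mu=1/2$ for SPRM⁺, admissibility now gives
$$P_{t+1}(p)\le P_t(p)+\mu\sum_iw_i\Big(\frac{2}{3b_i^2}-\frac1{a_i}\Big)+2\eta\operatorname{Gap}(g(p)).$$
For $p=x^\star$ we have $a_i=1\le b_i$, which proves (1).

In general, $a_i/b_i^2\le1+|a_i-b_i|\le\frac54+(a_i-b_i)^2$. Also $(a_i-b_i)^2\le m\|u_i-p_i\|^2$. Hence
$$\frac{2}{3b_i^2}-\frac1{a_i}\le-\frac1{6a_i}+\frac{2(a_i-b_i)^2}{3a_i}\le-\frac1{6N}+mP_t(p).$$
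Together with $1+mr_t^2\le e^{mr_t^2}$, this proves (2). ∎

Fix an equilibrium $x^\star$. Since $P_0(x^\star)\le2n$ and $N\ge4$, inequality (1) gives
$$\sum_{t\ge0}r_t^2\le12n,\qquad\|u^t-x^\star\|\le\sqrt{2n},\qquad R_i(u^t)\le1+\sqrt{2N}\le N.\tag{3}$$
In particular, any iterate $u^t$ can serve as $p$ in (2).

**Theorem 1 (Convergence in Iterates).** *In every smooth monotone game, the sequences $u^t$ and $v^t$ of either algorithm converge to a common point $p$, and $g(p)$ is a Nash equilibrium.*

*Proof.* By (3), $r_t\to0$, and $(u^t)$ has a limit point $p$ with all $R_i(p)\le N$. Lemma 1(3) and continuity give $\operatorname{Gap}(g(p))=0$. By (2) and (3), $P_t(p)\le e^{12N}P_s(p)$ whenever $s\le t$. Along a subsequence with $u^s\to p$ we have $P_s(p)\to0$. Thus $u^t\to p$, and $\|v^t-u^t\|\le r_t\to0$. ∎

### 3.2 Geometric Structure of Checkpoints

Inequality (2) says that the trajectory approaches $p$, up to a multiplicative correction, while $r_t^2$ dominates the gap of $p$.

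We will choose checkpoints $p_0,p_1,\dots$ going backward in time, each much more accurate than the previous one. For $j<k<l$, the trajectory then approaches $p_l$ as it travels from $p_k$ to $p_j$. The next lemma shows that such a sequence must nearly repeat a point. It uses two linear-algebra facts from Appendix A.

**Lemma 3 (Structure of Checkpoints).** *There is an absolute constant $C$ such that the following holds for $K=\lceil CN^2\ln N\rceil$. Let $p_0,\dots,p_K\in\mathcal Z_\ge$, let $\sigma_0,\dots,\sigma_K$ be real numbers, and let $\delta>0$. Put*
$$s_k=\|p_k-p_0\|,\qquad\Phi_{lk}=e^{\sigma_k}\|p_k-p_l\|_{p_l}^2 .$$
*Suppose that $R_i(p_k)\le N$, $s_k\le N$ and $0\le\sigma_k\le20N\min\{1,s_k\}$ for all $i,k$. Suppose also that*
$$\Phi_{lj}\le\Phi_{lk}+\delta\qquad\text{whenever }j\le k<l.\tag{4}$$
*Then $\|p_k-p_l\|^2\le NK\delta$ for some $k<l$.*

*Proof.* Take $C\ge12$, so that $K\ge12N^2$, and suppose the conclusion fails. Since
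$$\|z\|^2/N\le\|z\|_{p_l}^2\le\|z\|^2,$$
every off-diagonal entry of $\Phi$ exceeds $K\delta$.

Let $S_k=\max_{j\le k}s_j$ and $\theta=K^{-2}$. Partition $\{1,\dots,K\}$ into the *shells*
$$I_0=\{k:S_k>\theta\},\qquad I_b=\{k:\theta^{b+1}<S_k\le\theta^b\}\quad(b\ge1).$$

*Step 1: every shell is small.* For $j\le k<l$, (4) gives
$$\|p_j-p_l\|^2\le N\Phi_{lj}\le2N\Phi_{lk}.$$
Apply this to $j$ and to $0$, and use the triangle inequality. This yields
$$S_k^2\le8N\Phi_{lk}\le8Ne^{\sigma_k}\|p_k-p_l\|^2.$$
Also $\|p_k-p_l\|\le2S_l$. So for $k<l$ and $\sigma=\max\{\sigma_k,\sigma_l\}$,
$$\frac{e^{-\sigma}S_k^2}{8N^2}\le\Phi_{kl},\,\Phi_{lk}\le4e^{\sigma}S_l^2 .$$

Consider the principal submatrix of $\Phi$ on a shell with at least two elements. Let $\kappa$ be the ratio of its largest to its smallest off-diagonal entry. If $b\ge1$, then $\sigma\le20N\theta\le1$, so $\kappa\le32e^2N^2K^4$. If $b=0$, then $\kappa\le32e^{40N}N^4K^4$.

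The expansion
$$\Phi_{lk}=e^{\sigma_k}\sum_i\frac{\|p_{k,i}\|^2-2\langle p_{k,i},p_{l,i}\rangle+\|p_{l,i}\|^2}{R_i(p_l)}$$
shows that $\Phi$ has rank at most $n+d+1\le2N$. Divide the submatrix by its smallest off-diagonal entry. The slack in (4) then becomes less than $1/K$, so Proposition 2 applies. It gives
$$|I_0|=O(N^2+N\ln K),\qquad|I_b|=O(N\ln K)\quad(b\ge1).$$

*Step 2: few shells are nonempty.* Fix a parity. From each nonempty shell $I_b$ with $b\ge1$ of that parity, select the smallest index. Each selected $k$ has $s_k=S_k$. So two selected indices $k<l$ satisfy $s_k\le\theta s_l$ and $s_l\le\theta$.

Write $y_k=p_k-p_0$. Since $\sigma_0=0$, (4) with $j=0$ implies
$$(1-\sigma_k)\|y_l\|_{p_l}^2\le e^{-\sigma_k}\|y_l\|_{p_l}^2\le\|y_l-y_k\|_{p_l}^2+\delta .$$
Using $\delta\le s_k^2$ and $\sigma_k\le20Ns_k$, we get
$$2\langle y_k,y_l\rangle_{p_l}\le2s_k^2+20Ns_ks_l^2\le(2+20N)\theta s_ks_l .$$
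Moreover, $|1/R_i(p_l)-1/R_i(p_0)|\le\sqrt m\,s_l\le N\theta$. We can therefore pass to a single inner product:
$$\langle y_k,y_l\rangle_{p_0}\le12N\theta s_ks_l\le12N^2\theta\,\|y_k\|_{p_0}\|y_l\|_{p_0}\le\frac1K\|y_k\|_{p_0}\|y_l\|_{p_0}.$$
At most $K$ indices are selected, so Proposition 3 bounds their number by $3d$. Counting both parities, at most $6N$ shells with $b\ge1$ are nonempty.

The two steps give $K=O(N^2\ln K)$, with an implied constant that does not depend on $C$. Since $\ln K=O(\ln C+\ln N)$, this is false for a large enough absolute constant $C$. ∎

### 3.3 Uniform Last-Iterate Convergence Rate

With $K$ as in Lemma 3, define
$$B=7N\sqrt K\,e^{12N},\qquad\alpha=\frac{3^{-(K+1)}}{\log_2B}=N^{-O(N^2)} .$$
These numbers depend only on $N=nm$.

**Theorem 2 (Uniform Last-Iterate Rate).** *For every smooth monotone game, every initial point in $\mathcal Z$ and every $T\ge1$, both ExRM⁺ and SPRM⁺ satisfy*
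$$\max\big\{\operatorname{Gap}(g(u^T)),\ \operatorname{Gap}(g(v^T))\big\}\le\frac{21\,n}{\eta\,T^{\alpha}} .$$

For example, ExRM⁺ with $\eta=1/L_F$ has duality gap at most $103\,m\|A\|\,T^{-\alpha}$ in every matrix game.

*Proof.* Put $\varepsilon=T^{-3^{-(K+1)}}$. We first show that
$$\varepsilon\le1/B\quad\Longrightarrow\quad r_T\le B\varepsilon.\tag{5}$$

*Choosing the checkpoints.* Assume $\varepsilon\le1/B$, and let $\varepsilon_k=\varepsilon^{3^k}$ for $0\le k\le K$. Then $T\varepsilon_K^2=1/\varepsilon_K\ge12n$. By (3), some $t\le T$ has $r_t\le\varepsilon_K$. We may therefore define
$$t_k=\max\{t\le T:r_t\le\varepsilon_k\},\qquad p_k=u^{t_k},\qquad\sigma_k=m\sum_{t=t_k}^{t_0-1}r_t^2 .$$
Note that $t_K\le\dots\le t_0\le T$ and $0\le\sigma_k\le12N$.

*Descent toward earlier checkpoints.* Let $k<l$. By Lemma 1(3) and $\varepsilon_k\le1/B$,
$$2\eta\operatorname{Gap}(g(p_l))\le6\sqrt n\,\varepsilon_k^3\le\frac{\varepsilon_k^2}{24N}.$$
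For $t_k<t\le T$ we have $r_t>\varepsilon_k$, so (2) gives
$$P_{t+1}(p_l)\le e^{mr_t^2}P_t(p_l)-\frac{r_t^2}{24N}.\tag{6}$$
At $t=t_k$, the gap term in (2) is at most $\varepsilon^2/2$. Also $P_{t_k}(p_l)\le\|p_k-p_l\|_{p_l}^2+\varepsilon^2/2$. Hence, for $t_k\le t\le T$,
$$P_t(p_l)\le\exp\Big(m\sum_{\tau=t_k}^{t-1}r_\tau^2\Big)\Big(\|p_k-p_l\|_{p_l}^2+\varepsilon^2\Big).\tag{7}$$
For $j\le k$, take $t=t_j$ in (7) and multiply by $e^{\sigma_j}$. This proves (4) with $\delta=e^{12N}\varepsilon^2$.

*Two checkpoints are close.* We claim that $\|p_k-p_l\|^2\le NK\delta$ for some $k<l$. This is immediate if $s_k=\|p_k-p_0\|\le\varepsilon^2$ for some $k\ge1$. Otherwise, (1) and (3) give, for every $k\ge1$,
$$\sigma_k\le6m\big(P_{t_k}(x^\star)-P_{t_0}(x^\star)\big)\le6m\big(2\sqrt{2n}\,s_k+\varepsilon^2/2\big)\le20Ns_k .$$
By (3), also $s_k\le2\sqrt{2n}\le N$ and $R_i(p_k)\le N$. Lemma 3 now proves the claim.

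*The residual at time $T$ is small.* Fix such a pair $k<l$. If $t_k=T$, then $r_T\le\varepsilon$. Otherwise, combine (6) and (7) at $t=T$ with $P_{T+1}(p_l)\ge0$:
$$r_T^2\le24Ne^{12N}(NK\delta+\varepsilon^2)\le48N^2Ke^{24N}\varepsilon^2\le B^2\varepsilon^2 .$$
This proves (5).

Finally, $r_T\le\sqrt{12n}$ always holds by (3). So for every $T\ge1$,
$$r_T\le\sqrt{12n}\,\min\{1,B\varepsilon\}\le\sqrt{12n}\,(B\varepsilon)^{1/\log_2B}=2\sqrt{12n}\;T^{-\alpha}.$$
Lemma 1(3) and $6\sqrt{12}<21$ finish the proof. ∎

## 4 Tight Last-Iterate Rate in Symmetric Games

Call a smooth monotone game *symmetric* if all $d_i=m$ and $G_i(x,\dots,x)=H(x)$ does not depend on $i$. Then $H$ is monotone on $\Delta^m$. Matrix games with $A=-A^\top$ are the basic example.

If the players start from a common strategy, their blocks remain equal. In this section, $u^t,v^t,h^t\in\Delta_\ge^m$ denote the common blocks, and $F,R,g,\Pi$ act on one block. The gap is still that of the full profile. Put $\rho_t=r_t/\sqrt n$, so that $\sum_t\rho_t^2\le12$.

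Define $\widetilde F(z)=R(z)F(z)$. This rescaling is analogous to the homogenization of monotone maps by Andersen and Ye (1999).

**Lemma 4 (Hidden Monotonicity).** *The operator $\widetilde F$ is monotone and Lipschitz on $\Delta_\ge^m$.*

*Proof.* Let $x=g(z)$ and $x'=g(z')$. Since $\langle\widetilde F(z),z\rangle=0$ for every $z$,
$$\langle\widetilde F(z)-\widetilde F(z'),z-z'\rangle=R(z)R(z')\langle H(x)-H(x'),x-x'\rangle\ge0 .$$
Moreover,
$$\widetilde F(z)-\widetilde F(z')=R(z)\big(F(z)-F(z')\big)+\big(R(z)-R(z')\big)F(z').$$
By Lemma 1(1), $L+\sqrt m\max_{\Delta^m}\|F\|$ is therefore a Lipschitz constant. ∎

Let $\Lambda$ be any Lipschitz constant of $\widetilde F$, and assume
$$6m\eta^2\Lambda^2\le1.\tag{8}$$
In a matrix game with $A=-A^\top$ we have $\widetilde F(z)=Az$. There, every admissible step size satisfies (8) with $\Lambda=\|A\|$.

The two updates are projected steps along $\widetilde F$, with the unequal step sizes $\gamma_t=\eta/R(h^t)$ and $\beta_t=\eta/R(v^t)$. We adapt the tangent-residual argument of Cai et al. (2022), and show that the mismatch between these step sizes has a summable cost. Define
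$$q^{t+1}=\frac{u^t-u^{t+1}}{\beta_t}+\widetilde F(u^{t+1})-\widetilde F(v^t),\qquad E_t=\|q^t\|^2+\Lambda^2\|u^t-h^t\|^2 .$$
For $t\ge1$, the vector $q^t-\widetilde F(u^t)$ lies in the normal cone of $\Delta^m_\ge$ at $u^t$.

**Lemma 5.** *Under (8), $E_{t+1}\le(1+2\rho_t^2)E_t$ for every $t\ge1$.*

*Proof.* Drop the index $t$, and set
$$\tilde v=\Pi(u-\beta\widetilde F(u)),\qquad a=\frac{u-u^+}{\beta},\qquad b=\frac{u-\tilde v}{\beta}.$$
Then $b-\widetilde F(u)$ is normal at $\tilde v$. We have
$$\langle q^+-\widetilde F(u),a\rangle\le0,\qquad\langle b-\widetilde F(u),b-a\rangle\le0,\qquad\langle\widetilde F(u)-q,b\rangle\le0 .$$
The first inequality uses normality at $u^+$ and Lemma 4. The second uses normality at $\tilde v$, and the third uses normality at $u$.

Their sum is $\langle q^+,a\rangle+\|b\|^2-\langle a,b\rangle-\langle q,b\rangle\le0$. Equivalently,
$$\|q^+\|^2\le\|q\|^2+\|q^+-a\|^2-\|b-a\|^2-\|b-q\|^2 .$$
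Now $\|q^+-a\|\le\Lambda\|u^+-v\|$ and $\beta\le\eta$. Both algorithms also satisfy $\|u^+-h^+\|\le\|u^+-v\|$. Therefore
$$E_{t+1}\le\|q\|^2+2\Lambda^2\|u^+-v\|^2-\eta^{-2}\|u^+-\tilde v\|^2.\tag{9}$$

It remains to compare $v$ with $\tilde v$. By normality,
$$u=\Pi\big(u+\beta(q-\widetilde F(u))\big),\qquad\tilde v=\Pi\big(u-\gamma\widetilde F(u)+(\gamma-\beta)b\big).$$
Since $\Pi$ is nonexpansive, the first identity gives $\|b\|\le\|q\|$. The second then gives
$$\|v-\tilde v\|\le|\gamma-\beta|\,\|q\|+\eta\Lambda\|h-u\| .$$
Also $(\gamma-\beta)^2\le\eta^2m\|h-v\|^2\le2\eta^2m\rho_t^2$. Hence
$$2\Lambda^2\|u^+-v\|^2\le6\Lambda^2\|u^+-\tilde v\|^2+12m\eta^2\Lambda^2\rho_t^2\|q\|^2+6\eta^2\Lambda^4\|h-u\|^2 .$$
Substituting into (9) and using (8) proves the lemma. ∎

**Theorem 3 (Last-Iterate Rate in Symmetric Games).** *Consider a symmetric smooth monotone game with a common initial strategy, and assume (8). For every $T\ge1$, both algorithms satisfy*
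$$\max\big\{\operatorname{Gap}(g(u^T)),\ \operatorname{Gap}(g(v^T))\big\}=O\Big(\frac{n\sqrt m}{\eta\sqrt T}\Big).$$

*Proof.* By (3), the common block $u^t$ is within $\sqrt2$ of some block of $x^\star$. Since $\rho_t\le\sqrt{12}$, it follows that $R(v^t)\le6\sqrt m$. Nonexpansiveness gives
$$\|u^{t+1}-v^t\|\le\eta L\|v^t-h^t\|\le\sqrt2\rho_t,$$
and so $\|u^{t+1}-u^t\|\le3\rho_t$. With $\Lambda\le1/\eta$, these bounds yield $E_{t+1}=O(m\rho_t^2/\eta^2)$. By Lemma 5,
$$T\,E_T\le e^{24}\sum_{t=1}^TE_t=O(m/\eta^2).$$

Comparing $v^T$ with $u^T=\Pi\big(u^T+\gamma_T(q^T-\widetilde F(u^T))\big)$ gives $\|v^T-u^T\|\le\eta\sqrt{2E_T}$. Normal vectors of $\Delta^m_\ge$ have nonpositive entries, so $-\widetilde F(u^T)\le-q^T$ entrywise. For $z\in\{u^T,v^T\}$ we conclude that
$$\operatorname{Gap}(g(z))=\frac{n\max_j\big(-\widetilde F(z)\big)_j}{R(z)}\le n\big(\|q^T\|+\Lambda\|z-u^T\|\big)\le2n\sqrt{E_T}.\qquad∎$$

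Theorem 3 can be used to solve any matrix game through the symmetrization of Brown and von Neumann (1950). Given $A\in\mathbb R^{d_1\times d_2}$, define the skew-symmetric matrix
$$\widehat A_{(i,j),(k,l)}=A_{il}-A_{kj}.$$

**Corollary 1 (All Matrix Games).** *Let $A\ne0$. Run either algorithm on $\widehat A$ from a common strategy, with $\eta=1/\big(7d_1d_2(d_1+d_2)\|A\|\big)$. Then the marginals $(x^T,y^T)$ of $g(u^T)$, or of $g(v^T)$, have duality gap*
$$O\Big(\frac{(d_1d_2)^{3/2}(d_1+d_2)\|A\|}{\sqrt T}\Big)$$
*in the game $A$.*

*Proof.* Let $M$ map $\pi\in\mathbb R^{d_1d_2}$ to its marginals $(x,y)$. Then $\|M\|^2\le d_1+d_2$ and $\widehat A\pi=M^\top(Ay,-A^\top x)$. Thus $\|\widehat A\|\le(d_1+d_2)\|A\|$, and $\eta$ is admissible.

Since $(\widehat A\pi)_{ij}=(Ay)_i-(A^\top x)_j$, the gap of $(\pi,\pi)$ in $\widehat A$ is twice the gap of $(x,y)$ in $A$. Apply Theorem 3 with $m=d_1d_2$. ∎

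The exponent in Theorem 3 is tight. The proof, in Appendix C, uses a slowly rotating bilinear game, as in the lower bounds of Golowich et al. (2020).

**Proposition 1.** *For every $\eta>0$ and $T\ge27$, there are a skew-symmetric $3\times3$ game for which $\eta$ is admissible and a common initial strategy such that both algorithms have $\operatorname{Gap}(g(u^T))\ge1/(70\eta\sqrt T)$.*

## 5 Conclusions

ExRM⁺ and SPRM⁺ have polynomial last-iterate rates that hold uniformly over all smooth monotone games of a given size. In symmetric self-play they match the $T^{-1/2}$ rate of EG and optimistic gradient.

For direct self-play in asymmetric games, our exponent is far from $1/2$. We do not know whether it must depend on the dimension in two-player matrix games. Uniform rates for counterfactual regret minimization with these algorithms also remain open.

## A Useful Propositions

The first proposition adapts the determinant argument used to bound the eluder dimension of linear functions (Russo and Van Roy, 2013).

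**Proposition 2.** *Let $J\ge2$. Let $\Phi\in\mathbb R^{J\times J}$ have rank at most $D$, zero diagonal, and off-diagonal entries in $[1,\kappa]$. Suppose that $\Phi_{l,j-1}\le\Phi_{lj}+1/J$ whenever $2\le j<l$. Then*
$$J\le1+6D\ln(5J\kappa^2).$$

*Proof.* On the row space of $\Phi$, define the positive definite quadratic forms
$$Q_l(f)=\frac{\|f\|^2}{J\kappa^2}+\sum_{j=2}^l(f_j-f_{j-1})^2,\qquad1\le l\le J .$$
Fix $l\ge2$ and let $f$ be row $l$. Its decreases before position $l$ total at most $1$, so
$$\sum_{j=2}^{l-1}|f_j-f_{j-1}|\le f_{l-1}-f_1+2\le2f_{l-1}.$$
Hence $Q_{l-1}(f)\le1+4f_{l-1}^2\le5f_{l-1}^2$. Since $f_l=0$,
$$Q_l(f)=Q_{l-1}(f)+f_{l-1}^2\ge\tfrac65Q_{l-1}(f).$$
Because $Q_l\succeq Q_{l-1}$, this implies $\det Q_l\ge\frac65\det Q_{l-1}$ in any fixed basis of the row space.

On the other hand, $Q_J\preceq(1+4J\kappa^2)Q_1$. Therefore $(6/5)^{J-1}\le(5J\kappa^2)^D$, and the claim follows from $\ln(6/5)>1/6$. ∎

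The second proposition is a standard degree-two bound for spherical codes (cf. Delsarte et al., 1977).

**Proposition 3.** *If $J$ unit vectors in a $d$-dimensional inner product space have pairwise inner products at most $1/J$, then $J\le3d$.*

*Proof.* Let $\Gamma$ be the Gram matrix. Each off-diagonal entry $x$ lies in $[-1,1/J]$, so $x^2\le1/J-(1-1/J)x$. These entries sum to at least $-J$, because $\Gamma\succeq0$. Their squares therefore sum to at most $2J$, and $\|\Gamma\|_F^2\le3J$. Finally,
$$J^2=(\operatorname{tr}\Gamma)^2\le d\,\|\Gamma\|_F^2\le3dJ.\qquad∎$$

## B Proofs for Section 2

We first show that
$$\|I-x\mathbf 1^\top\|\le\sqrt k\qquad\text{for all }x\in\Delta^k.\tag{10}$$
By convexity it suffices to consider a vertex $x=e_j$. In that case
$$\|(I-e_j\mathbf 1^\top)y\|^2=\sum_{i\ne j}y_i^2+\Big(\sum_{i\ne j}y_i\Big)^2\le k\|y\|^2 .$$

**The constant $L$ in matrix games.** For $(x,y),(x',y')\in\mathcal Z$,
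$$F_1(x,y)-F_1(x',y')=(I-\mathbf 1x^\top)A(y-y')-\mathbf 1\,(x-x')^\top Ay' .$$
By (10), its norm is at most $\sqrt m\|A\|(\|x-x'\|+\|y-y'\|)$. The same bound holds for $F_2$. So $F$ is $2\sqrt m\|A\|$-Lipschitz on $\mathcal Z$, and $L=2m\|A\|$ is valid.

**Proof of Lemma 1.** Let $x=g(z)$ and $x'=g(z')$.

*Part 1.* We have $x_i-x_i'=(I-x_i'\mathbf 1^\top)(z_i-z_i')/R_i(z)$. Apply (10) and the definition of $L$.

*Part 2.* The first claim follows from the definition of $F$. For the second, monotonicity gives
$$\langle F(z),c\rangle=\langle G(x),c-x\rangle\le\langle G(c),c-x\rangle\le\operatorname{Gap}(c).$$

*Part 3.* The set $\mathcal Z_\ge$ is closed under adding nonnegative vectors, so $\Pi(y)\ge y$ entrywise. Hence $-\eta F(h^t)\le v^t-u^t$. For $z\in\{u^t,v^t\}$ it follows that
$$-\eta F(z)\le v^t-u^t+\eta\big(F(h^t)-F(z)\big).$$
Since $\eta L\le1$, the right side has norm at most $(1+\sqrt2)r_t$. Now use $\operatorname{Gap}(g(z))=\sum_i\max_j(-F_i(z))_j$ and Cauchy–Schwarz. ∎

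## C Proof of Proposition 1

Let $\omega=1/(4\sqrt T)$. Let $A$ be the rock-paper-scissors matrix, scaled so that $\eta\|A\|=\omega$. Then $\eta^2L^2=36\omega^2\le1/12$, so $\eta$ is admissible. Also $A\mathbf 1=0$, and $\eta\|A\xi\|=\omega\|\xi\|$ for all $\xi\perp\mathbf 1$.

Let $c=\mathbf 1/3$ be the equilibrium strategy, and write
$$\xi^t=u^t-c,\qquad\nu^t=v^t-c,\qquad\chi^t=h^t-c.$$
Start with $\|\xi^0\|=1/10$. By (1), $\|\xi^t\|\le1/10$ for all $t$.

By induction, every point to be projected has coordinate sum $1$ and lies within $1/10+\omega/5\le1/5$ of $c$. It therefore lies in the simplex, and the projection leaves it unchanged. Thus $\nu^t=\xi^t-\eta A\chi^t$ and $\xi^{t+1}=\xi^t-\eta A\nu^t$. By skew-symmetry,
$$\|\xi^{t+1}\|^2\ge\|\xi^t\|^2-2\eta^2\langle A\nu^t,A\chi^t\rangle\ge\|\xi^t\|^2-\frac{2\omega^2}{25}.$$
So $\|\xi^T\|^2\ge1/200$.

A vector in $\mathbb R^3$ with zero sum has largest entry at least $1/\sqrt6$ times its norm. Hence
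$$\operatorname{Gap}(g(u^T))=2\max_j(-A\xi^T)_j\ge\frac{2\omega}{\eta\sqrt{1200}}\ge\frac1{70\,\eta\sqrt T}.\qquad∎$$
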